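# A Middle-Third Threshold for Semi-Continuous Programs with a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear optimization subject to $m$ linear inequalities when each variable belongs to a union of two intervals. We prove that, for every fixed $m$, the problem is solvable in polynomial time if no gap is longer than either of the intervals it separates. In that case separation and exact lifting are polynomial as well. The condition does not depend on $m$, and it is sharp: for every bounded union of two intervals that violates it, the knapsack problem with all variables in that set is NP-hard. The degree of the polynomial must grow with $m$ unless FPT = W[1]. For a fixed bounded union of more intervals we give a criterion that determines, except in one boundary case, whether the problem is polynomial for every fixed $m$ or NP-hard for some $m$.

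**Keywords:** semi-continuous variables, multidimensional knapsack problem, disjunctive programming, lifting, computational complexity

## 1 Introduction

Let $A\in\mathbb{Q}^{m\times n}$, $b\in\mathbb{Q}^m$, $c\in\mathbb{Q}^n$, and $N=\{1,\dots,n\}$. We consider the *semi-continuous program* (SCP)

$$\max\{cx : Ax\le b,\ x_j\in D_j\ \forall j\in N\}. \tag{1}$$

Each $D_j$ is either a closed interval in $[0,\infty)$ or a set

$$D_j=[0,p_j]\cup[l_j,u_j],\qquad 0\le p_j<l_j\le u_j\le\infty. \tag{2}$$

We call $D_j$ *thick* if it is an interval or if

$$l_j-p_j\le\min\{p_j,\ u_j-l_j\}. \tag{3}$$

The extreme case of (3) is an interval with its middle third removed. The name comes from Newhouse [10]: condition (3) says that $D_j$ has thickness at least 1.

For $m=1$, (1) is the semi-continuous knapsack problem of de Farias and Zhao [4]. They allow $p_j>0$, which is not customary, and observe that the model then relaxes general integer programming. They describe the convex hull when one bounded variable has a gap and the others have none, and they leave the complexity of exact lifting open. Their domains range from intervals, which give linear programming, to pairs of points, which give 0-1 programming. We ask *how long the gaps can be before the problem becomes hard, and how the answer changes when rows are added.*

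The closest exact algorithms that we know of concern one row and special objectives. Diao et al. [5] solve the interval subset sum problem in polynomial time when $u_j\ge 2l_j$. There $p_j=0$ and the objective is the row itself. Schoot Uiterkamp [13] treats one equation with a symmetric convex objective and gaps common to all variables, and some of his cases also compare interval lengths with gap lengths. For a fixed number of rows, Grobben et al. [7] give approximation schemes for related packing and covering models. Brakensiek and Guruswami [1] take a system that has a 0-1 solution and find a solution in a prescribed union of intervals. They allow any number of rows and use exponential time.

We show that (3) is the answer for every fixed $m$. With thick domains, SCP is solvable exactly in polynomial time, whatever the signs and magnitudes of the data and however many variables have gaps. With any one bounded domain that is not thick, it is NP-hard already for $m=1$. It matters that we work in the space of the $x$ variables, as [4] does. If a profit can be attached to the event $x_j\ge l_j$, the problem contains the 0-1 knapsack problem however short the gaps are.

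Our main tool is a nested enumeration with a limit on its width. If the enumeration stays narrow, it settles the problem. If it becomes wide, two of its partial solutions can be averaged to create room for movement, and a bounded number of such steps creates enough room to round an LP solution exactly. The nesting and its analysis adapt the hierarchy of Kullmann [9] and the game of Pudlák and Impagliazzo [12]. The branching order combines column pivoting [2] with the greedy rule of optimal design [14].

All finite data are rational, and $L$ denotes the binary encoding length of the input. The conditions $x_j\in D_j$ are not counted among the rows.

In Section 2 we reduce SCP to problems on the endpoints of the domains. In Section 3 we give the algorithm (Theorems 1 and 2) and its consequences for separation, lifting, and integer programming. In Section 4 we prove that (3) is sharp (Theorem 3) and that the problem is W[1]-hard in $m$ (Theorem 4). In Section 5 we treat more than two intervals (Theorem 5). In Section 6 we list open questions.

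## 2 Thick Domains and Their Endpoints

In this section we show that, after a polynomial number of guesses, all but $m+1$ variables can be restricted to left endpoints or to right endpoints. We then isolate the property of thick domains that the algorithm uses.

With Section 5 in mind, we let a *domain* be any nonempty finite union of closed intervals, and we assume that the domains in (1) lie in $[0,\infty)$. We write $D^-$ and $D^+$ for the sets of finite left and right endpoints of the components of $D$.

Given a target value $t$, we append the row $cx\ge t$ to (1) and add slack variables with domain $[0,\infty)$. This gives a system

$$\bar Ax=\bar b,\qquad x_j\in D_j\ \ \forall j, \tag{4}$$

with $d=m+1$ linearly independent rows and $\bar n=n+d$ columns. The following reduction is a variant of a familiar one; compare [7, Theorem 2.2].

**Proposition 1** *In time $L^{O(d)}$ one can choose a set $E_j^B\in\{D_j^-,D_j^+\}$ for each basis $B$ of $\bar A$ and each $j\notin B$ so that the following holds. If (4) is feasible, then for some $B$ it has a solution with $x_j\in E_j^B$ for all $j\notin B$.*

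**Proof** Let $\gamma_j=\tau^j$. For a basis $B$ and $j\notin B$, the reduced cost $\gamma_j-\gamma_B\bar A_B^{-1}\bar A_j$ is a nonzero polynomial in $\tau$ of degree at most $\bar n$. Hence some $\tau\in\{1,\dots,\bar n^{d+2}+1\}$ makes all reduced costs, for all bases, nonzero. Fix such a $\tau$. Let $E_j^B=D_j^-$ if the reduced cost is positive, and $E_j^B=D_j^+$ otherwise.

Take a solution of (4), and restrict each variable to the component that contains its value. Minimizing $\gamma x$ is now a feasible LP, and it is bounded because $\gamma>0$ and $x\ge0$. At an optimal basis, nonbasic variables with positive reduced cost are at their lower bounds, and those with negative reduced cost are at their upper bounds. □

**Definition 1** *Let $0<\theta<1$ and $0<\epsilon\le1$ be rational. Let $E$ be a finite subset of a domain $D$, and let $\Delta$ be the diameter of $E$. A point $y$ can* rise *if $[y,y+\epsilon\Delta]\subseteq D$, can* fall *if $[y-\epsilon\Delta,y]\subseteq D$, and is* free *if it can do both.*

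*The pair $(E,D)$ is $(\theta,\epsilon)$-*mixing *if, for every $e'\in E$ and $\vartheta\in\{\theta,1-\theta\}$, the points $\vartheta e+(1-\vartheta)e'$, $e\in E$, satisfy the following conditions:*

1. *all of them belong to $D$;*
2. *at most two of them are not free;*
3. *if two are not free, then one of these can rise and the other can fall.*

*The domain $D$ is $(\theta,\epsilon)$-mixing if both $(D^-,D)$ and $(D^+,D)$ are.* □

A pair with $|E|\le1$ is always mixing, and so is an interval.

**Proposition 2** *Every thick domain is $(\frac12,\frac14)$-mixing.*

**Proof** Let $D=[0,p]\cup[l,u]$ satisfy (3), and let $g=l-p$. For $E=D^-=\{0,l\}$ we have $\Delta=l$. The points to be examined are $\{0,l/2\}$ when $e'=0$ and $\{l/2,l\}$ when $e'=l$.

Since $p\ge l/2$, the point $0$ can rise and the point $l/2$ can fall. If $g\ge l/4$, then $u-l\ge l/4$, so $l$ can rise. If $g<l/4$, then $p>3l/4$, so $l/2$ is free. Thus $(D^-,D)$ is mixing.

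If $u=\infty$, then $|D^+|=1$. Otherwise the claim for $D^+$ follows by the reflection $x\mapsto u-x$, which preserves (3). □

**Example 1** Let $D=[0,1]\cup[2,3]$. The endpoint vectors $(2,0,0)$ and $(0,2,0)$ have midpoint $(1,1,0)\in D^3$. No coordinate of the midpoint is free. However, the first two can fall and the third can rise, so $x_1+x_2+x_3$ can be moved in both directions. □

## 3 The Algorithm

In this section we prove a rounding theorem for mixing pairs, and we then apply it to SCP. Given $d$ and $\epsilon$, let $T$ be the least integer greater than $d$ such that

$$(1+\epsilon^2/d^2)^{T-d}>T^d. \tag{5}$$

Then $T=O(\epsilon^{-2}d^3\log(2d/\epsilon))$.

**Theorem 1** *Let $V\in\mathbb{Q}^{d\times n}$, let $Q\subseteq\mathbb{R}^d$ be a rational polyhedron, and let $(E_j,D_j)$, $j\in N$, be $(\theta,\epsilon)$-mixing pairs with $E_j\ne\emptyset$. In time $L^{O(dT)}$ one can either find $y\in\prod_jD_j$ with $Vy\in Q$, or conclude that no $z\in\prod_jE_j$ satisfies $Vz\in Q$.*

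We prepare the proof with three lemmas. Variables with $|E_j|=1$ can be fixed and removed, and the others can be translated and scaled. So the following involves no loss of generality.

**Assumption 1** $n\ge1$, and $\min E_j=0$ and $\max E_j=1$ for all $j\in N$.

Let $v_j$ be the $j$th column of $V$, and let $K=2n^{d-1}$. An *assignment* with support $I\subseteq N$ is a vector $\nu\in\prod_{j\in I}E_j$. An *exact solution* is an assignment $z$ with support $N$ and $Vz\in Q$.

A *word* is a sequence $W=(w_1,\dots,w_r)$ of $r\le T$ columns of $V$. The *key* of $v\in\mathbb{R}^d$ with respect to $W$ is

$$\kappa_W(v)=\Big(\operatorname{dist}(v,\operatorname{span}W)^2,\ \ v^{\top}\Big(\sum_{i\le r}w_iw_i^{\top}\Big)^{\dagger}v\Big),$$

where $\dagger$ denotes the pseudoinverse. Keys are compared lexicographically. If $v\in\operatorname{span}W$, the second component is the minimum of $\sum_is_i^2$ subject to $\sum_is_iw_i=v$.

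**Definition 2** *Let $\nu$ be an assignment with support $I$. We define when $\nu$ is $W$-*viable *by downward induction on the length of $W$.*

1. *If $|W|=T$ or $I=N$, then $\nu$ is $W$-viable when it extends to some $y\in[0,1]^n$ with $Vy\in Q$.*
2. *Otherwise, list $N-I$ as $i_1,\dots,i_h$ in nonincreasing order of $\kappa_W(v_i)$, breaking ties by index. Let $F_0=\{\nu\}$. Let $F_k$ consist of the extensions of members of $F_{k-1}$ by a value for $i_k$ that are $(W,v_j)$-viable for every $j\in N$. Then $\nu$ is $W$-viable when $|F_k|>K$ for some $k$, or $F_h\ne\emptyset$.* □

**Lemma 1** *Every restriction of an exact solution is $W$-viable for every word $W$. Viability can be decided in time $L^{O(dT)}$.*

**Proof** The first claim is clear in case 1. In case 2, by downward induction on $|W|$, each $F_k$ contains a restriction of the exact solution. Hence $F_h\neq\emptyset$.

To decide viability in case 2, compute $F_1,F_2,\dots$, and stop as soon as one of them has more than $K$ members. This takes at most $n^2K\max_j|E_j|=L^{O(d)}$ recursive calls. The recursion has depth at most $T$, and case 1 is an LP. □

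The next lemma turns a wide enumeration into room for movement along one column.

**Lemma 2** *Let $|W|<T$, and let $\nu$ and $\nu'$ be $W$-viable assignments with the same support $I$. In time $L^{O(dT)}$ one can find either an exact solution, or a set $J\subseteq N-I$, an index $j\in J$, and $(W,v_j)$-viable extensions $\mu$ of $\nu$ and $\mu'$ of $\nu'$ with support $I\cup J$, such that:*

1. *$\kappa_W(v_i)\le\kappa_W(v_j)$ for all $i\notin I\cup J$;*
2. *with $y=\theta\mu+(1-\theta)\mu'$, for every $s\in[-\epsilon,\epsilon]$ one can compute $y'\in\prod_{i\in J}D_i$ satisfying $\sum_{i\in J}v_iy'_i=\sum_{i\in J}v_iy_i+sv_j$.*

**Proof** If $I=N$, then $\nu$ is an exact solution. Otherwise, compute the families $F_k$ of $\nu$ and $F'_k$ of $\nu'$ in parallel. Both use the same order $i_1,\dots,i_h$. If no family has more than $K$ members, then $F_h\ne\emptyset$, and its members are exact solutions.

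So let $k\ge1$ be the first index at which one of the two families has more than $K$ members. Definition 1 is symmetric in $\theta$ and $1-\theta$, so we may suppose that $|F_k|>K$. Since $\nu'$ is viable, $F'_{k'}\ne\emptyset$ for some $k'\ge k$, and therefore $F'_k\ne\emptyset$. Fix $\mu'\in F'_k$, and let $J=\{i_1,\dots,i_k\}$. Statement 1 and the required viability hold for every $j\in J$ and $\mu\in F_k$. It remains to choose $j$ and $\mu$ so that statement 2 holds.

For $\mu\in F_k$, let $y(\mu)=\theta\mu+(1-\theta)\mu'$. Its coordinates belong to their domains. If $y(\mu)_j$ is free for some $\mu\in F_k$ and $j\in J$, statement 2 follows by moving that coordinate alone. Suppose that this never happens.

Let $J'\subseteq J$ be the set of coordinates on which the members of $F_k$ do not all agree. By Definition 1, exactly two values occur in each coordinate $i\in J'$. For one of them $y(\mu)_i$ can rise, and we put $\sigma_i(\mu)=1$. For the other it can fall, and we put $\sigma_i(\mu)=-1$. The map $\mu\mapsto\sigma(\mu)\in\{-1,1\}^{J'}$ is injective.

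An arrangement of at most $n$ hyperplanes through the origin of $\mathbb{R}^d$ has at most $2\sum_{i<d}\binom{n-1}{i}\le K$ open cells [3]. Since $|F_k|>K$, there is $\mu\in F_k$ such that, with $\sigma=\sigma(\mu)$, no $\lambda\in\mathbb{R}^d$ satisfies $\sigma_i\lambda^{\top}v_i>0$ for all $i\in J'$. By Gordan's theorem there are multipliers $t_i\ge0$, not all zero, with

$$\sum_{i\in J'}t_i\sigma_iv_i=0. \tag{6}$$

We find $\mu$ and $t$ by solving at most $|F_k|$ LPs. Scale $t$ so that its largest entry is $t_j=1$, and let $0\le s\le\epsilon$.

Adding $s\sigma_j$ to $y_j$ changes $\sum_iv_iy_i$ by $s\sigma_jv_j$. Alternatively, adding $st_i\sigma_i$ to $y_i$ for every $i\in J'-\{j\}$ changes it by $-s\sigma_jv_j$, by (6). Both moves stay within the domains, which proves statement 2. □

We now show that after $T$ applications of Lemma 2 every remaining column is small relative to the room created.

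**Lemma 3** *Let $w_1,\dots,w_T,v\in\mathbb{R}^d$, and let $\kappa_r$ denote the key with respect to $(w_1,\dots,w_{r-1})$. Suppose that $\kappa_r(w)\le\kappa_r(w_r)$ for every $r$ and every $w\in\{w_{r+1},\dots,w_T,v\}$. Then $v=\sum_rs_rw_r$ with $|s_r|\le\epsilon/d$ for all $r$.*

**Proof** Let $H_r=\operatorname{span}(w_1,\dots,w_r)$, and let $k\le d<T$ be the largest index for which $w_1,\dots,w_k$ are linearly independent. Then $w_{k+1}\in H_k$. By the hypothesis for $r=k+1$, all the given vectors lie in $H_k$. If $k=0$ there is nothing to prove.

For $i\le k$, let $q_i$ be the component of $w_i$ orthogonal to $H_{i-1}$. We use coordinates in the orthogonal basis $q_1,\dots,q_k$ of $H_k$. For $r<i$, the $i$th coordinate of $w_r$ is zero. For $r\ge i$, it has absolute value at most 1, because

$$\operatorname{dist}(w_r,H_{i-1})\le\operatorname{dist}(w_i,H_{i-1})=\|q_i\|.$$

Moreover, $w_1,\dots,w_k$ form a triangular matrix with unit diagonal.

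For $r\ge k$, let $G_r=\sum_{i\le r}w_iw_i^{\top}$ in these coordinates. Then $\det G_k=1$. The diagonal entries of $G_T$ are at most $T$, so Hadamard's inequality gives

$$T^d\ge\det G_T=\prod_{r=k+1}^{T}\big(1+w_r^{\top}G_{r-1}^{-1}w_r\big).$$

By (5), $w_r^{\top}G_{r-1}^{-1}w_r<\epsilon^2/d^2$ for some $r>k$.

For $w\in H_k$, the number $w^{\top}G_{r-1}^{-1}w$ is the minimum of $\sum_is_i^2$ subject to $\sum_{i<r}s_iw_i=w$. It is therefore the second component of $\kappa_r(w)$, and the first component is zero. Since $\kappa_r(v)\le\kappa_r(w_r)$, we obtain $v=\sum_{i<r}s_iw_i$ with $\sum_is_i^2<\epsilon^2/d^2$. □

**Proof of Theorem 1** If the empty assignment is not viable for the empty word, Lemma 1 shows that there is no exact solution.

Otherwise, apply Lemma 2 $T$ times, starting with two copies of the empty assignment and appending $v_j$ to the word each time. If an exact solution appears, return it. If none appears, we obtain a word $W=(w_1,\dots,w_T)$, disjoint sets $J_1,\dots,J_T$, and two $W$-viable assignments with support $I=J_1\cup\dots\cup J_T$.

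Because $|W|=T$, these assignments extend to $\bar y,\bar y'\in[0,1]^n$ with $V\bar y,V\bar y'\in Q$. Let $y=\theta\bar y+(1-\theta)\bar y'$, so that $Vy\in Q$. Keeping $y_I$ and $Vy$ fixed, move $y_{N-I}$ to a vertex of the polytope that these conditions define in $[0,1]^{N-I}$. At most $d$ coordinates outside $I$ are now fractional. Set them to zero. This subtracts from $Vy$ a vector

$$f=\sum_if_iv_i,$$

which has at most $d$ terms, each with $i\notin I$ and $0<f_i<1$.

By statement 1 of Lemma 2, Lemma 3 applies to each of these columns $v_i$. Hence $f=\sum_rs_rw_r$ with $|s_r|\le\epsilon$, and the $s_r$ can be computed by linear algebra. By statement 2 of Lemma 2, we can add $s_rw_r$ to $Vy$ by changing only $y_{J_r}$, within its domains. The sets $J_r$ are disjoint, so doing this for every $r$ restores $Vy$. The coordinates outside $I$ equal 0 or 1, and therefore $y\in\prod_jD_j$. □

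For instance, fix $d$ and $\epsilon>0$, and suppose that a system of $d$ linear equations has a 0-1 solution. Theorem 1 finds in polynomial time a solution with entries in $\{0,1\}\cup[\frac12-\epsilon,\frac12+\epsilon]$.

**Proposition 3** *If all domains in (1) are $(\theta,\epsilon)$-mixing for the same $\theta$ and $\epsilon$, then SCP is solvable in time $L^{O(dT)}$, where $d=m+1$.*

**Proof** We first solve (4). Enumerate the bases $B$ for which all sets $E_j^B$ are nonempty, together with one component $C_i$ of $D_i$ for each $i\in B$. For each choice, apply Theorem 1 to the nonbasic columns, the pairs $(E_j^B,D_j)$, and

$$Q=\Big\{w\in\mathbb{R}^d:\bar A_B^{-1}(\bar b-w)\in\prod_{i\in B}C_i\Big\}.$$

Any vector returned extends to a solution of (4). If none is returned, (4) is infeasible by Proposition 1.

The feasible set of (1) is a finite union of polyhedra, one for each choice of components, and each has encoding length polynomial in $L$. A finite optimal value therefore has polynomial encoding length. One very negative target $t$ decides feasibility, and one very large target decides unboundedness. Otherwise, bisection on $t$ followed by continued fraction rounding gives the exact optimal value, and one more call gives an optimal solution. □

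Propositions 2 and 3 give our main result.

**Theorem 2** *If every domain is thick, SCP is solvable in time $L^{O(m^4\log(m+1))}$. In particular, it is solvable in polynomial time for every fixed $m$.* □

**Corollary 1** *Let $m$ be fixed, let every domain be thick, and let $P$ be the closed convex hull of the feasible set of (1). Then separation over $P$ and the computation of exact lifting coefficients take polynomial time.*

**Proof** The polyhedron $P$ is generated by points and rays of polynomial encoding length. Theorem 2 optimizes over $P$. In the unbounded case, the LP on the components containing a solution of very large value supplies a ray. By the equivalence of optimization and separation [8], we can separate over $P$, and hence optimize over its intersection with any given polyhedron.

Now fix some variables, and suppose that $\alpha x\le\beta$ is valid when in addition $x_i=\tilde x_i$. The exact lifting coefficients of $x_i$ [4, Lemma 1] are the largest $\alpha_i$ for which

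$$\alpha x+\alpha_i(x_i-\tilde x_i)\le\beta$$

is valid on the side $x_i\ge\tilde x_i$, and the smallest $\alpha_i$ for which it is valid on the side $x_i\le\tilde x_i$. On each side validity is monotone in $\alpha_i$ and is tested by one optimization. A finite extreme value is determined by a vertex or an extreme ray, so it has polynomial encoding length, and bisection finds it. □

**Example 2** Consider a mixed-integer program with a fixed number of rows and integer variables $x_j\in[0,u_j]$. Choose integers $p_j$ with $1\le p_j\le u_j-2$, and relax integrality to

$$x_j\le p_j\quad\text{or}\quad x_j\ge p_j+1$$

for all these variables at once. The domains are thick. So we can optimize over this disjunction, and separate its cuts, in polynomial time, although it has exponentially many terms. By Theorem 3 below, the optimization problem becomes NP-hard if $p_j=0$ or $p_j=u_j-1$ is allowed. □

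## 4 Sharpness

In this section we prove that neither (3) nor the assumption that $m$ is fixed can be dropped. We state the reduction for general domains, because we use it again in Section 5.

Let $D$ be a bounded domain with at least two components. A *pair* is an ordered pair $\pi=(e,e')$ of distinct elements of $D^-$, with sign $\operatorname{sg}\pi=1$, or of distinct elements of $D^+$, with sign $\operatorname{sg}\pi=-1$. For a set $\Pi$ of pairs, define $\xi(\theta)\in\mathbb{R}^{\Pi}$ by $\xi(\theta)_{(e,e')}=\theta e+(1-\theta)e'$.

**Lemma 4** *Let $\Pi$ be a nonempty set of pairs that is closed under reversal. Suppose that the only real $\theta$ with $\xi(\theta)\in D^{\Pi}$ are 0 and 1. Then it is NP-hard to decide whether a system of $|\Pi|-1$ linear equations and one linear inequality has a solution with all variables in $D$.*

**Proof** Choose a rational affine map $\phi:\mathbb{R}^{\Pi}\to\mathbb{R}^{|\Pi|-1}$ whose zero set is the line $\xi(\mathbb{R})$, and a rational affine function $\psi$ with $\psi(\xi(\theta))=\theta$. Let

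$$f(x)=\sum_{\pi\in\Pi}\operatorname{sg}\pi\,\big(x_\pi-\xi(0)_\pi\big).$$

Since $\Pi$ is closed under reversal, $f(\xi(1))=f(\xi(0))=0$.

For $z\in\{0,1\}$, let $R_z$ be the component of $D^{\Pi}$ containing $\xi(z)$. On $R_z$ we have $f(x)=\|x-\xi(z)\|_1$. Hence there is a constant $\eta>0$ with $f\ge\eta\|\phi\|$ on $R_0\cup R_1$. On the other components $\phi$ has no zero, so $\|\phi\|\ge\delta$ there for some constant $\delta>0$. Let $C\ge1$ bound $\|\phi\|$, $|\psi|$, and $|f|$ on $D^{\Pi}$.

Consider an instance $\sum_{i=1}^ks_iz_i=s_0$, $z\in\{0,1\}^k$, of subset sum with positive integer data. Let $S=\sum_{i=0}^ks_i$, and take an integer $M>\max\{2,\ 6CS/\delta,\ 4C/(\eta\delta)\}$ of polynomial encoding length. With $\mathbf e_1$ the first unit vector, our system in the variables $x^1,\dots,x^k\in D^{\Pi}$ is

$$\sum_{i=1}^kM^i\phi(x^i)+\Big(\sum_{i=1}^ks_i\psi(x^i)-s_0\Big)\mathbf e_1=0, \tag{7}$$

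$$\sum_{i=1}^kM^{2i}f(x^i)\le0. \tag{8}$$

A solution $z$ of the subset sum instance gives the solution $x^i=\xi(z_i)$.

Conversely, let (7) and (8) hold. Suppose that $x^i\notin R_0\cup R_1$ for some $i$, and take the largest such $i$. By (7),

$$\sum_{j>i}M^j\|\phi(x^j)\|\ge\delta M^i-2CM^{i-1}-CS\ge\tfrac12\delta M^i.$$

Therefore the left side of (8) is at least $\frac12\eta\delta M^{2i+1}-2CM^{2i}>0$, a contradiction.

So every $x^i$ lies in $R_0\cup R_1$, where $f\ge0$. Now (8) forces $x^i=\xi(z_i)$ with $z_i\in\{0,1\}$, and (7) becomes $\sum_is_iz_i=s_0$. □

**Theorem 3** *Let $D=[0,p]\cup[l,u]$ be a fixed bounded domain that is not thick. Then the knapsack problem $\max\{cx:ax\le b,\ x\in D^n\}$ is NP-hard, even when $a$ and $c$ are positive.*

**Proof** If $l-p>p$, let $\Pi=\{(0,l),(l,0)\}$. The line $x_1+x_2=l$ meets $D^2$ only at these two points, because $2p<l$. If $l-p>u-l$, let $\Pi=\{(p,u),(u,p)\}$. The line $x_1+x_2=p+u$ meets $D^2$ only at these two points, because $2l>p+u$.

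In both cases Lemma 4 applies with one equation, and $\phi$ can be taken to be $x_1+x_2$ minus a constant. After increasing $M$ if necessary, we may write (7) as $ax=b$ with $a>0$ and $b>0$. Write (8) as $hx\le\beta$.

Let $q$ be a common denominator of $b$ and of all products of an $a_j$ with an endpoint of $D$. Take $R>q(u\|h\|_1+|\beta|)$ so large that $c=Ra-h>0$. We claim that the optimal value of the knapsack problem is at least $Rb-\beta$ iff (7)–(8) is solvable.

Sufficiency is immediate. For necessity, take an optimal solution $x$ that is a vertex of the LP obtained by fixing its components. If $ax<b$, then all its coordinates are endpoints, so $b-ax\ge1/q$ and

$$cx\le Rb-R/q+u\|h\|_1<Rb-\beta.$$

Hence $ax=b$, and $cx\ge Rb-\beta$ means that $hx\le\beta$. □

In particular, the domain $\{0\}\cup[l,u]$ is hard for every finite ratio $u/l$. The algorithm of [5] for $u\ge2l$ therefore does not extend to general linear objectives unless P = NP.

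We turn to the dependence on $m$. In the $k$-SUM problem one must choose one integer from each of $k$ lists so that their sum equals a given target. This problem is W[1]-hard in $k$ [6], and it has no $L^{o(k)}$-time algorithm under the exponential time hypothesis (ETH) [11].

**Theorem 4** *Fix $D=[0,p]\cup[l,u]$ with $0<p<l\le u<\infty$. Deciding whether $Ax\le b$ has a solution in $D^n$ is W[1]-hard with parameter $m$, and it cannot be done in time $L^{o(m)}$ unless ETH fails.*

**Proof** For any $n$, we construct four inequalities in $x_0,\dots,x_n\in D$ that have exactly $n$ solutions, and these solutions are linearly independent.

Let $g=l-p$ and $\zeta_j=x_j-p$, so that $-p\le\zeta_j\le0$ or $\zeta_j\ge g$. Fix a positive rational $\rho<\min\{\frac12,\ p/g,\ g/(2p+1)\}$. The first three inequalities say that

$$\zeta_0\le0,\qquad\sum_{j=0}^n\rho^j\zeta_j=\rho^{n+1}. \tag{9}$$

For $1\le i\le n$, let

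$$\zeta^i=(0,\dots,0,-\delta_i,\ g,\ -p,\dots,-p),$$

where $g$ is in position $i$ and $\delta_i$ is determined by the equation in (9). Explicitly,

$$\delta_i=\rho\Big(g-p\sum_{j=1}^{n-i}\rho^j-\rho^{n+1-i}\Big)\in(0,p].$$

So $\zeta^i$ is feasible.

Put $s_j(\zeta)=\sum_{t\ge j}\rho^t\zeta_t$ for $1\le j\le n$. Let $\zeta$ be any feasible solution of (9), and let $i$ be the first index with $\zeta_i>0$. Then $s(\zeta)\ge s(\zeta^i)$. For $j\ge i$ this holds term by term, and for $j<i$ we have $s_j(\zeta)\ge\rho^{n+1}=s_j(\zeta^i)$.

The vector $s(\zeta^i)-s(\zeta^{i+1})$ has two nonzero entries, namely $\rho^{i-1}\delta_i$ in position $i$ and $-l\rho^{i+1}$ in position $i+1$. Define positive weights by $\omega_1=1$ and $\omega_{i+1}=\omega_i\delta_i/(l\rho^2)$. Then $\omega s(\zeta^i)$ has the same value $\beta$ for all $i$.

The fourth inequality is $\omega s(\zeta)\le\beta$. It forces $s(\zeta)=s(\zeta^i)$ for some $i$, and hence $\zeta=\zeta^i$. The corresponding points $x^i$ have $x^i_i=l$ and $x^i_j=0$ for $j>i$, so they are linearly independent.

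By independence, some linear function takes any $n$ prescribed values at $x^1,\dots,x^n$. Use one copy of the construction for each list of a $k$-SUM instance, and require the $k$ linear functions to add up to the target. The resulting system has $4k+2$ inequalities and polynomial encoding length, and it is feasible iff the instance is. □

## 5 More Than Two Intervals

In this section all variables have the same fixed bounded domain $D$, with at least two components. Let $\Pi$ be the set of all pairs of Section 4, and let

$$\Theta(D)=\{\theta\in(0,1):\xi(\theta)\in D^{\Pi}\}.$$

Thus $\theta\in\Theta(D)$ when averaging with weight $\theta$ keeps any two left endpoints, and any two right endpoints, inside $D$. The set $\Theta(D)$ is a finite union of intervals and points.

**Theorem 5** *If $\Theta(D)$ is infinite, then $\max\{cx:Ax\le b,\ x\in D^n\}$ is solvable in polynomial time for every fixed $m$. If $\Theta(D)$ is empty, the problem is NP-hard for some fixed $m$.*

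**Proof** We may translate $D$ into $[0,\infty)$. If $\Theta(D)$ is infinite, it contains an interval. Only finitely many $\theta$ make a coordinate of $\xi(\theta)$ an endpoint of $D$. So for some rational $\theta$ all coordinates of $\xi(\theta)$ are interior to $D$, and they are free once $\epsilon$ is small enough. The same holds for $1-\theta$, since $\Pi$ is closed under reversal. In Definition 1, only the point with $e=e'$ can then fail to be free. Hence $D$ is $(\theta,\epsilon)$-mixing, and Proposition 3 applies.

Suppose that $\Theta(D)$ is empty. Let $e=\min D$, and let $e'$ be another left endpoint. For $\theta\notin[0,1]$, one of the coordinates $\xi(\theta)_{(e,e')}$ and $\xi(\theta)_{(e',e)}$ is less than $e$. So the hypothesis of Lemma 4 holds. □

**Example 3** For $D=[0,4]\cup[5,9]\cup[10,14]$, all coordinates of $\xi(\frac13)$ are interior to $D$. The problem is therefore polynomial for every fixed $m$.

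For $D=[0,2]\cup[4,6]\cup[7,9]$, the pairs $(0,4)$ and $(4,0)$ force $\theta=\frac12$, but the midpoint of 0 and 7 is not in $D$. This domain is hard for some fixed $m$, although none of its gaps is longer than an adjacent interval. □

Theorem 5 does not cover the case in which $\Theta(D)$ is finite and nonempty. For two intervals, this case is equality in (3), and Theorem 2 settles it. For three or more intervals we leave it open.

## 6 Further Research

The algorithm of Section 3 is not meant for computation, and its exponent $O(m^4\log(m+1))$ is far from the linear lower bound of Theorem 4. It would be useful to close this gap, and to know whether ordinary branch-and-bound with a suitable branching rule is polynomial on thick instances with $m$ fixed.

Corollary 1 gives separation but no explicit facets. We do not know whether the convex hull has an extended formulation of polynomial size when $m$ is fixed and the domains are thick.

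Two classes of domains remain unclassified: unbounded unions of two intervals that violate (3), and the boundary case of Section 5. A first example of the latter is $[0,1]\cup[2,3]\cup[4,5]$.
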